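# THE METASTABLE WINDOW OF STRUCTURAL ENTROPY: A SHORT PROOF BY CONVEXITY AND STATIONARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nearly uncoupled Markov chain mixes inside its blocks long before it moves between them. Does minimizing the structural entropy of its $k$-step operator recover those blocks? Anonymous (2026) state that it does, on a whole window of $k$, when every block has stationary volume below $\frac12$. Their argument maximizes a ratio over all ways of splitting a block and then appeals to Simon–Ando aggregation theory. We prove the full theorem without either step. The function $t^2\log_2(1/t)$ has a convex second derivative, so the comparison of all partitions reduces to evaluating one equal split, which yields the threshold $\frac12$. One entrywise inequality, a consequence of stationarity, replaces aggregation theory. The proof keeps the original tolerance, covers non-reversible and non-diagonalizable chains, and uses only calculus and textbook linear algebra.

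## 1 INTRODUCTION

Structural entropy (SE) scores a partition of a graph by the length of a two-level code for a random walk (Li and Pan, 2016). Anonymous (2026), the *source paper* below, applies it to the powers $P^k$ of a transition matrix and reads timescales from the optimal partitions. Its main result, Theorem 1, concerns a chain made of weakly coupled blocks, each of volume below $\frac12$. Between the within-block mixing time and the escape time, the blocks form the unique optimal partition and the optimal value is nearly constant.

Two things need proof. The blocks must beat every other partition on an idealized operator that mixes each block perfectly, and $P^k$ must be close to that operator. For the first, the source paper treats refinements and coarsenings separately. The refinement step rests on an inequality in arbitrarily many variables, which is computed for balanced splits and asserted for the rest. For the second, it sketches an argument from the theory of nearly uncoupled chains. How much of this is necessary? Our contributions:

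**(1) Optimality from one equal split.** A two-variable inequality, proved by convexity and symmetry (Lemma 1), handles all competing partitions in one line per block (Lemma 2).

**(2) Closeness from stationarity.** Once the rows of $P^k$ are near the block equilibria of the uncoupled chain, the identity $\pi P^k=\pi$ puts them near those of the coupled chain, at the cost of a factor 2 (Lemma 3).

**(3) The complete theorem.** These two facts give the window, the optimizer and the plateau (Theorem 1). We also prove the scaling of the slow eigenvalues, which the source paper cites (Lemma 4). No result of the source paper is assumed.

## 2 RELATED WORK

**Structural entropy.** Theorem 1, Lemma 2 and the threshold $\frac12$ are due to Anonymous (2026), whose argument is the only earlier one we know. We keep four of its elementary steps and derive each where it is used: the identity (2), the bound $V_a\ge V_{a\cap b}$, the telescoping bound on leakage, and the use of linearity in the rows of $P^k$. An undirected form of (2) appears in Liu et al. (2019).

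**Superadditivity.** Tests for superadditivity go back to Bruckner (1962). Beckenbach (1964) and Johnson (1972) treat functions that are first convex and then concave, as ours is. We use none of these tests. The device behind Lemma 1 is also classical: a symmetric difference quotient that averages a convex derivative is smallest at equal arguments. For divided differences this is the Schur convexity theorem of Pečarić and Zwick (1989); see also Böttcher et al. (2023). Our contribution is its application to SE.

**Nearly uncoupled chains.** The window originates with Simon and Ando (1961). The stationary law conditioned on a block is usually controlled through stochastic complements (Meyer, 1989) or hitting probabilities (Betz and Le Roux, 2014). Lemma 3 instead adapts an observation from the standard bottleneck bound on mixing times (Levin et al., 2009, Section 7.2): a stationary law restricted to a set cannot gain mass at any state of that set. Lemma 4 is the familiar first-order reduction for a semisimple eigenvalue (Kato, 1966, Chapter II), done here by compactness.

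## 3 THE METASTABLE WINDOW

### 3.1 Setup

Distributions are row vectors. We write $\|u\|$ for the $\ell_1$ norm of a vector and $\|M\|=\max_i\|M_{i\cdot}\|$ for a matrix. The matrix norm is submultiplicative and equals 1 on stochastic matrices. For distributions $p,q$ and any set $S$,

$$|p(S)-q(S)|\;\le\;\sum_j(p_j-q_j)_+\;=\;\tfrac12\|p-q\|. \tag{1}$$

*Ergodic* means irreducible and aperiodic. We use two textbook facts (Horn and Johnson, 2013, Chapters 5 and 8):

- An ergodic stochastic matrix has a positive stationary distribution, its eigenvalue 1 is simple, and its other eigenvalues have modulus below 1.
- If $\rho$ exceeds the spectral radius of $M$, then $\rho^{-k}M^k\to0$.

Let $P$ be an ergodic stochastic matrix on finitely many states, with stationary distribution $\pi$. Put $V_a=\pi(a)$, $H_1=-\sum_i\pi_i\log_2\pi_i$ and $L=\log_2(1/\pi_{\min})$. The two-level SE of $P^k$ under a partition $\mathcal C$ is

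$$H_2(k;\mathcal C)=\sum_{a\in\mathcal C}\Big[-\sum_{i\in a}\pi_i\log_2\frac{\pi_i}{V_a}-g_a(k)\log_2V_a\Big],\qquad g_a(k)=V_a-\sum_{i\in a}\pi_iP^k(i,a),$$

where $P^k(i,a)=\sum_{j\in a}(P^k)_{ij}$. The first terms in the brackets add up to $H_1+\sum_aV_a\log_2V_a$. The saving $\mathrm{SI}=H_1-H_2$ is therefore

$$\mathrm{SI}(k;\mathcal C)=\sum_{a\in\mathcal C}\sum_{i\in a}\pi_i\,P^k(i,a)\log_2\frac1{V_a}. \tag{2}$$

Minimizing SE means maximizing (2). Write $\mathrm{SI}^*(k)$ for the maximum.

**Definition 1** (nearly uncoupled chain, idealized operators, margin)**.** *Let $P=\bar P+\varepsilon E$ with $\varepsilon>0$ and $\|E\|\le1$. Here $\bar P$ is stochastic and block-diagonal along a partition $R$. Each block $b$ is ergodic, has stationary distribution $\pi^{(b)}$ (extended by zero), and has non-unit eigenvalues of modulus at most $\lambda_f\in[0,1)$.*

*For $i\in b$, row $i$ of $\bar\Pi$ is $\pi^{(b)}$, and row $i$ of $\Pi_R$ is $\pi(\cdot\mid b)$. Replacing $P^k$ by $\Pi_R$ in (2) gives*

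$$\mathrm{SI}^\infty(\mathcal C)=\sum_{b\in R}\frac1{V_b}\sum_{a\in\mathcal C}V_{a\cap b}^2\log_2\frac1{V_a}. \tag{3}$$

*The margin is $\gamma=\mathrm{SI}^\infty(R)-\max_{\mathcal C\ne R}\mathrm{SI}^\infty(\mathcal C)$.*

The source paper writes $\gamma(V)$ for the margin and uses both idealized operators. Theorem 1 bounds the distance from $P^k$ to each.

### 3.2 Exact structure of the idealized problem

Let $f(t)=t^2\log_2(1/t)$, with $f(0)=0$.

**Lemma 1** (the equal split decides)**.** *For $x,y>0$,*

$$f(x+y)-f(x)-f(y)\;\ge\;2xy\log_2\frac1{2(x+y)}.$$

*In particular, $f(x)+f(y)<f(x+y)$ whenever $x+y<\frac12$.*

*Proof.* The second derivative $f''(t)=2\log_2(1/t)-3/\ln2$ is convex on $(0,\infty)$ and integrable at 0. Integrating it twice gives

$$D(x,y):=\frac{f(x+y)-f(x)-f(y)}{xy}=\int_0^1\!\!\int_0^1f''(sx+ty)\,ds\,dt.$$

So $D$ is convex as well as symmetric. With $m=(x+y)/2$,

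$$D(x,y)=\frac{D(x,y)+D(y,x)}2\;\ge\;D(m,m)=\frac{f(2m)-2f(m)}{m^2}=2\log_2\frac1{4m}.\qquad\square$$

**Lemma 2** (the blocks are optimal)**.** *If $V_b<\frac12$ for all $b\in R$, then $\gamma>0$ and $\mathrm{SI}^\infty(R)=\sum_bV_b\log_2(1/V_b)$.*

Lemma 1 bounds each inner sum of (3) by $f(V_b)$ (proof in Appendix A).

### 3.3 Main theorem: recovery throughout the window

**Lemma 3** (stationarity transfers the approximation)**.** *For every $k\ge1$, $\;\|P^k-\Pi_R\|\le2\|P^k-\bar\Pi\|$.*

(Proof in Appendix A.)

Statements about $\varepsilon\to0$ keep $\bar P$, $E$ and the tolerance $\delta$ below fixed. Decreasing $\varepsilon$ mixes $P$ with $\bar P$, so $P$ stays ergodic. The *slow cluster* consists of the eigenvalues $\lambda\ne1$ of $P$ that tend to 1. The *fast cluster* consists of those that tend to non-unit eigenvalues of $\bar P$.

**Lemma 4** (slow cluster)**.** *For $\lambda$ in the slow cluster, both $|1-\lambda|$ and $1-|\lambda|$ are $\Theta(\varepsilon)$.*

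This lemma is needed only for the last clause of the theorem (proof in Appendix A).

**Theorem 1** (metastable window; Anonymous, 2026)**.** *Let $P$ be as in Definition 1, with $V_b<\frac12$ for all $b\in R$, and let $0<\delta<\gamma/(3L)$. There are constants $c_1$, depending only on $\bar P$ and $\lambda_f$, and $c_2=2$ such that every integer $k$ in the window*

$$t_{\rm fast}:=\frac{c_1\ln(1/\delta)}{1-\lambda_f}\;\le\;k\;\le\;t_{\rm slow}:=\frac{\delta}{c_2\,\varepsilon}$$

*satisfies $\|P^k-\bar\Pi\|\le\frac32\delta$ and $\|P^k-\Pi_R\|\le3\delta$. Moreover:*

*(i) At each such $k$, $R$ is the unique minimizer of $H_2(k;\cdot)$ over all partitions.*

*(ii) At each such $k$, $\;\big|\mathrm{SI}^*(k)-\sum_bV_b\log_2(1/V_b)\big|\le\frac32\delta L$.*

*(iii) The window is nonempty if $\varepsilon\le\delta(1-\lambda_f)/(c_1c_2\ln(1/\delta))$, and it contains an integer if $\varepsilon$ is at most half this value. Its endpoints satisfy $t_{\rm fast}=\Theta(1/(1-\lambda_f))$ and $t_{\rm slow}=\Theta(1/|1-\lambda|)$ for every $\lambda$ in the slow cluster.*

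The proof bounds $\|P^k-\bar\Pi\|$ by mixing plus leakage, then applies Lemmas 3 and 2 (Appendix A).

## 4 COMPARISON WITH THE EARLIER ARGUMENT

Table 1 lists the steps that change. The main saving is in the second row. Dividing the cost of a two-way split by $xy$ makes it convex, so there is no maximization over splits to carry out. Splits into more parts follow by repetition. Working block by block also removes the separate coarsening argument, which becomes the equality case of a bound already in use.

Table 1: The two arguments, step by step.

| step | Anonymous (2026) | this paper |
|---|---|---|
| competing partitions | common refinement, splitting and merging, then chained | one chain of two inequalities per block |
| threshold $\frac12$ | maximum of a ratio over all share vectors; unbalanced case asserted | convexity and one evaluation of $D$ |
| from $\bar\Pi$ to $\Pi_R$ | Simon–Ando perturbation of the stationary law, invoked | $\pi(\cdot\mid b)P^k\le\pi/V_b$ |
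| slow eigenvalues | cited from Meyer (1989) | one limit of eigenvectors |

## 5 LIMITATIONS

(i) Like the original, Theorem 1 describes one window. We do not address the source paper's multi-level remark, null model or experiments. (ii) The constant $c_1$ depends on $\bar P$ and not on $\lambda_f$ alone. (iii) The comparison of $t_{\rm slow}$ with the slow cluster cannot hold for arbitrary $\varepsilon$-dependent $E$: replacing $E$ by $\varepsilon E$ makes the slow gaps $\Theta(\varepsilon^2)$. Every other conclusion holds for each admissible $E$ and $\varepsilon$ separately, with the same constants.

## REPRODUCIBILITY STATEMENT

Section 3 and Appendix A contain the whole proof. No step relies on numerical computation, and Appendix B is not used in it.

## AI USE STATEMENT

The proofs and text were produced by an AI system. They have not been checked with a proof assistant.

## A DEFERRED PROOFS

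*Proof of Lemma 2.* Fix a partition $\mathcal C$ and a block $b$. Summing over the modules $a\in\mathcal C$ that meet $b$,

$$\sum_aV_{a\cap b}^2\log_2\frac1{V_a}\;\le\;\sum_af(V_{a\cap b})\;\le\;f(V_b).$$

The first inequality uses $V_a\ge V_{a\cap b}$. The second is Lemma 1 applied repeatedly, since every partial sum is at most $V_b<\frac12$. The second is strict unless a single module $a$ contains $b$. In that case the first is strict unless $a=b$, because $\pi$ is positive. Now divide by $V_b$ and sum over $b$. By (3), $\mathrm{SI}^\infty(\mathcal C)\le\sum_bV_b\log_2(1/V_b)$, with equality exactly when $\mathcal C=R$. □

*Proof of Lemma 3.* Put $\eta=\|P^k-\bar\Pi\|$. Fix a block $b$, and write $\mu=\pi^{(b)}$ and $\nu=\pi(\cdot\mid b)$. Since $\nu\bar\Pi=\mu$, we have $\|\mu-\nu P^k\|\le\eta$.

Entrywise $\nu\le\pi/V_b$, so stationarity gives $\nu P^k\le\pi/V_b$. Thus $\nu P^k\le\nu$ on $b$. Since $\mu$ vanishes off $b$, (1) yields

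$$\|\mu-\nu\|=2\sum_{j\in b}(\mu_j-\nu_j)_+\;\le\;2\sum_{j\in b}\big(\mu_j-(\nu P^k)_j\big)_+=\|\mu-\nu P^k\|\le\eta.$$

Hence $\|\bar\Pi-\Pi_R\|\le\eta$, and the triangle inequality completes the proof. □

*Proof of Lemma 4.* Take $uP=\lambda u$ with $\|u\|=1$. Then $u\mathbf 1=0$, because $\lambda\ne1$. Multiplying on the right by $\bar\Pi$ and using $\bar P\bar\Pi=\bar\Pi$ gives

$$\frac{\lambda-1}{\varepsilon}\,u\bar\Pi=uE\bar\Pi.$$

Every sequence $\varepsilon\to0$ has a subsequence along which $u\to v$, with $\|v\|=1$, $v\mathbf 1=0$ and $v\bar P=v$. Since $\bar P^k\to\bar\Pi$, also $v\bar\Pi=v\ne0$. The display then shows that $(\lambda-1)/\varepsilon$ converges to some $z$ with $vE\bar\Pi=zv$.

Fix one admissible value $\varepsilon_0$ and let $Q=(\bar P+\varepsilon_0E)\bar\Pi$. This stochastic matrix is ergodic, because its first factor is ergodic and $\bar\Pi$ has a positive diagonal. We have $vQ=(1+\varepsilon_0z)v$. As $v\mathbf 1=0$, the vector $v$ is not a multiple of the stationary distribution of $Q$. So $|1+\varepsilon_0z|<1$, which forces $\operatorname{Re}z<0$.

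Along the subsequence, $|1-\lambda|/\varepsilon\to|z|$ and $(1-|\lambda|)/\varepsilon\to-\operatorname{Re}z$. Both limits are finite and positive. The sequence was arbitrary, so both ratios are bounded away from 0 and $\infty$ as $\varepsilon\to0$. □

*Proof of Theorem 1.* **The window.** Since $\mathrm{SI}^\infty\ge0$, we have $\gamma\le\mathrm{SI}^\infty(R)\le L$, and so $\delta<\frac13<\frac1e$.

From $\bar P\bar\Pi=\bar\Pi\bar P=\bar\Pi^2=\bar\Pi$ we get $\bar P^k-\bar\Pi=(\bar P-\bar\Pi)^k$. The spectral radius of $\bar P-\bar\Pi$ is at most $\lambda_f$, which is strictly below $e^{-(1-\lambda_f)}$. Hence some $K\ge1$, depending only on $\bar P$ and $\lambda_f$, satisfies $\|\bar P^k-\bar\Pi\|\le Ke^{-k(1-\lambda_f)}$ for all $k\ge1$. Set $c_1=1+\ln K$. For $k\ge t_{\rm fast}$,

$$\|\bar P^k-\bar\Pi\|\le K\delta^{1+\ln K}\le\delta.$$

For $k\le t_{\rm slow}$,

$$\|P^k-\bar P^k\|=\Big\|\sum_{j=0}^{k-1}\bar P^j(\varepsilon E)P^{k-1-j}\Big\|\le k\varepsilon\le\frac\delta2.$$

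So $\|P^k-\bar\Pi\|\le\frac32\delta$ on the window, and Lemma 3 gives $\|P^k-\Pi_R\|\le3\delta$.

**(i) and (ii).** By (1), replacing $P^k$ by $\Pi_R$ changes each $P^k(i,a)$ in (2) by at most $\frac32\delta$. The logarithms in (2) lie in $[0,L]$ and the $\pi_i$ sum to 1. Every partition therefore satisfies

$$|\mathrm{SI}(k;\mathcal C)-\mathrm{SI}^\infty(\mathcal C)|\le\tfrac32\delta L<\frac\gamma2.$$

Under $\mathrm{SI}^\infty$, the partition $R$ leads every other by at least $\gamma$, which is positive by Lemma 2. It thus leads strictly under $\mathrm{SI}(k;\cdot)$, which is (i). The same display at $\mathcal C=R$ is (ii).

**(iii).** The stated bound on $\varepsilon$ is a rearrangement of $t_{\rm fast}\le t_{\rm slow}$. Under half that bound the window contains $[t_{\rm fast},2t_{\rm fast}]$, which contains an integer because $t_{\rm fast}>1$. The endpoints are constant multiples of $1/(1-\lambda_f)$ and $1/\varepsilon$, and Lemma 4 gives $\varepsilon=\Theta(|1-\lambda|)$ on the slow cluster. □

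## B CHECKS AGAINST THE ORIGINAL STATEMENT

**(a) The asserted inequality.** The source paper's splitting step needs $\sum_sx_s^2\log_2(1/x_s)\le1-\sum_sx_s^2$ for all positive shares with $\sum_sx_s=1$. Repeated use of Lemma 1 gives $\sum_sf(x_s/2)\le f(\frac12)=\frac14$. Multiplying by 4 and rearranging gives exactly that inequality.

**(b) Where the hypotheses are imposed.** As in the source paper's setup, we compute $V_b$, $L$ and $\gamma$ from the stationary law of $P$. One could instead impose the hypotheses at a positive limit of $\pi$ as $\varepsilon\to0$. They are strict inequalities between continuous functions of $\pi$, so they then hold for $P$ whenever $\varepsilon$ is at most some $\varepsilon_1>0$. Raising $c_2$ to $\max\{2,1/\varepsilon_1\}$ empties the window for larger $\varepsilon$. The theorem therefore holds under this reading too, with constants independent of $\varepsilon$.
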